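\documentclass[11pt, reqno]{amsart}
\usepackage[margin=3.6cm]{geometry}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{{\mathbb R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\w}{\omega}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\inprod}[2]{\left\langle#1,#2\right\rangle}
\DeclareMathOperator{\Relu}{ReLU}

\title[A Short Proof of Bounded Width Approximation]{A Short Proof of Universal Approximation by Deep ReLU Nets of Bounded Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, elementary proof of Hanin's theorem on the approximation of continuous, convex, and smooth functions on $[0,1]^d$ by deep $\Relu$ nets of bounded width, including its depth estimates. A continuous function $f$ is approximated by one explicit difference of two maxima, whose value at every point is trapped between two nearby values of $f$. This gives a net of width $d+2$ and depth $k$ with error at most $\w_f(\sqrt d\,k^{-1/d})$, where $\w_f$ is the modulus of continuity. The proof needs no triangulation, no structure theorem for piecewise affine functions, and no approximation theorem for shallow nets. A separate short argument reaches the minimal width $d+1$ with depth of the same order.
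\end{abstract}

\maketitle

\section{Introduction}
A neural net can be made more expressive by widening its layers or by adding more of them. The classical theorems of Cybenko \cite{Cyb} and Hornik-Stinchcombe-White \cite{HSW} show that widening alone suffices to approximate every continuous function. Hanin \cite{Han} showed that, for $\Relu$ activations, adding layers also suffices. Write $w_{\text{min}}(d)$ for the least width at which $\Relu$ nets of unrestricted depth uniformly approximate all nonnegative continuous functions on $[0,1]^d$, and $w_{\text{min}}^{\text{conv}}(d)$ for its analog for convex functions. The main theorem of \cite{Han} gives
\[
w_{\text{min}}(d)\leq d+2,\qquad w_{\text{min}}^{\text{conv}}(d)\leq d+1,
\]
together with depth estimates for continuous, convex, and smooth functions. Its proof uses three network constructions and imports three substantial results: an approximation rate for shallow nets \cite{MhPo}, a decomposition theorem for piecewise affine functions \cite{ABM}, and an approximation rate for convex functions \cite{BGS}. We consider two questions.
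\begin{enumerate}
\item[{\bf Q1.}] Can the whole theorem be proved directly, from one network construction? \medskip
\item[{\bf Q2.}] Does depth of the same order suffice at width $d+1$, which Hanin-Sellke \cite{HaSe} showed to be minimal? \medskip
\end{enumerate}

Our main purpose is to answer Q1. The construction is a running maximum of affine functions, which occupies one neuron per layer. A convex function needs one such maximum. A general continuous function needs two, namely those in
\begin{equation}\label{E:F}
F(x):=\max_{z\in Z}\big\{f(z)-\lambda|x-z|^2\big\}-\max_{z\in Z}\big\{-\lambda|x-z|^2\big\},
\end{equation}
where $Z$ is a grid and $\lambda$ is large. The terms $\lambda|x|^2$ cancel, leaving two maxima of affine functions. If the first maximum is attained at $q$ and the second at $p$, then
\[
f(p)\leq F(x)\leq f(q),
\]
and both $p$ and $q$ are close to $x$. This one observation proves every assertion about continuous and smooth functions.

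The answer to Q2 is also yes. We prove this in the last section, on which the answer to Q1 does not depend.

\section{Statement of Results}\label{S:results}
Throughout, $Q=[0,1]^d$, $|\cdot|$ is the Euclidean norm, $|x|_\infty=\max_i|x_i|$, and
\[
\norm{f}_{C^0}:=\sup_{Q}|f|,\qquad \w_f(\delta):=\sup\{|f(x)-f(y)| : x,y\in Q,\ |x-y|\leq\delta\}.
\]
As in \cite{Han}, a $\Relu$ net $\mathcal N$ of width $w$ and depth $n$ computes
\[
f_{\mathcal N}=\Relu\circ A_n\circ\cdots\circ\Relu\circ A_1:\R^d\to\R_+,
\]
where the $A_j$ are affine, all intermediate spaces are $\R^w$, and $\Relu$ applies $t\mapsto\max\{0,t\}$ to each coordinate. We call each $\Relu\circ A_j$ a layer. A layer can pass a nonnegative number on unchanged, and a neuron can be left unused. So the depth and the width can always be increased without changing $f_{\mathcal N}$.

\begin{theorem}\label{T:main}
Let $d\geq1$, and let $f:Q\to\R_+$ be continuous with $\norm{f}_{C^0}=1$.
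\begin{description}
\item[1. ($f$ is continuous)] For every $k\geq1$ there is a $\Relu$ net $\mathcal N_k$ of width $d+2$ and depth $k$ with
\begin{equation}\label{E:cont}
\norm{f-f_{\mathcal N_k}}_{C^0}\leq\w_f\big(\sqrt d\,k^{-1/d}\big).
\end{equation}
The right side tends to $0$, so $w_{\text{min}}(d)\leq d+2$. If $0<\delta\leq\sqrt d$ and $\w_f(\delta)\leq\ep$, then one of these nets satisfies
\begin{equation}\label{E:depth}
\operatorname{depth}(\mathcal N_k)\leq\frac{2\cdot d!}{\delta^d},\qquad\norm{f-f_{\mathcal N_k}}_{C^0}\leq\ep.
\end{equation}

\item[2. ($f$ is convex)] There are $\Relu$ nets $\mathcal M_k$, $k\geq1$, of width $d+1$ and depth $k$ with $\norm{f-f_{\mathcal M_k}}_{C^0}\to0$. Thus $w_{\text{min}}^{\text{conv}}(d)\leq d+1$. If $f$ is also $L$-Lipschitz, they can be chosen so that
\begin{equation}\label{E:conv}
\norm{f-f_{\mathcal M_k}}_{C^0}\leq 8Ld\,k^{-2/d}.
\end{equation}

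\item[3. ($f$ is smooth)] If $f$ is $C^1$, the nets in part 1 satisfy
\begin{equation}\label{E:smooth}
\norm{f-f_{\mathcal N_k}}_{C^0}\leq Ck^{-1/d},\qquad C:=\sum_{i=1}^d\norm{\partial_if}_{C^0}.
\end{equation}
\end{description}
\end{theorem}

Each part implies the corresponding part of Theorem 1 in \cite{Han}. There, \eqref{E:depth} is stated for width $d+3$, the convex bound is $CLd^{3/2}k^{-2/d}$ at depth $k+1$, and the smooth bound is $C(k-2)^{-1/d}$ with $C$ depending on $K(d)$ derivatives.

One point of notation needs correcting. In \cite{Han} the depth in \eqref{E:depth} is printed as $2\cdot d!/\w_f(\ep)^d$, but the proof there uses $\w_f(\ep)$ to mean a distance over which $f$ varies by at most $\ep$. This is our $\delta$, written $\w_f^{-1}(\ep)$ in \cite{HaSe}; we cap it at the diameter of $Q$. The literal reading is false. For $d=1$, $\ep=1/4$ and $f(x)=\sin^2(\pi nx)$ with $n\geq2$, it would give a net of width $4$ and depth $2$, however large $n$ is. Such nets have a bounded number of affine pieces, whereas an approximation to within $1/4$ needs at least $2n$.

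All the nets in Theorem \ref{T:main} come from the following exact representation.

\begin{theorem}\label{T:max}
Let $g$ and $h$ each be a maximum of at most $k$ affine functions on $\R^d$. On $Q$, the function $\Relu(g-h)$ is computed by a $\Relu$ net of width $d+2$ and depth $k$, and $\Relu(g)$ is computed by one of width $d+1$ and depth $k$.
\end{theorem}

Our last result answers Q2.

\begin{theorem}\label{T:min}
Let $f:Q\to[0,1]$ be continuous. For every integer $m\geq1$ and every $\eta>0$ there is a $\Relu$ net $\mathcal N$ of width $d+1$ with
\[
\operatorname{depth}(\mathcal N)=2m^d+dm+1,\qquad\norm{f-f_{\mathcal N}}_{C^0}\leq\w_f(2d/m)+\eta.
\]
\end{theorem}

We quote only two textbook facts, both for the convex case. A convex function $f:Q\to\R$ has a supporting affine function at every interior point of $Q$, and it is Lipschitz on every compact subset of the interior \cite[Theorems 23.4 and 10.4]{Roc}.

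\section{Relation to Previous Work}
We record where the ingredients come from and what has been simplified.
\begin{enumerate}
\item The running maximum in Theorem \ref{T:max} is Hanin's construction for convex functions \cite{Han}. For a difference of maxima of $N$ and $M$ affine functions he uses a second construction, of width $d+3$ and depth $2(M+N)$. We run two copies of the first one in parallel instead. See \cite{DHP} for a survey of exact representations.
\medskip

\item In \cite{Han}, the width $d+2$ statements come from rearranging a shallow net supplied by \cite{MhPo}. The estimate \eqref{E:depth} is approached by interpolating $f$ on a triangulation and splitting the interpolant into two convex functions by \cite{ABM}. That route also requires a count of the affine pieces of those two functions. Lemma \ref{L:trap} replaces all of these steps, and the count can be read off from \eqref{E:F}.
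\medskip

\item Adding and subtracting a quadratic is an old idea. The first maximum in \eqref{E:F} is a discrete sup-convolution in the sense of Moreau and Lasry-Lions, and the second is the usual lifting of a Voronoi diagram. Siahkamari-Gangrade-Kulis-Saligrama \cite[\S2.1]{SGKS} interpolate finite data by a symmetric version of \eqref{E:F}. The closest work we know is that of Bal\'azs \cite[\S5.3]{Bal}, who obtains approximants of this type for Lipschitz functions in two stages. He first approximates by a max-affine function minus a quadratic, and then approximates the quadratic by its tangent planes. We therefore do not claim the formula as new. Our simplification is to compare the two maxima directly. No separate approximation of the quadratic is needed, every sufficiently large $\lambda$ works, and no Lipschitz hypothesis enters.
\medskip

\item Lemma \ref{L:conv} is a version of Lemma 4.1 of Bal\'azs-Gy\"orgy-Szepesv\'ari \cite{BGS}. The idea of grouping points by position plus slope is taken from there, and goes back to Dudley \cite{Dud} and Bronshtein-Ivanov \cite{BrIv}. We give the proof in full.
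\medskip

\item Hanin-Sellke \cite{HaSe} obtain width $d+1$ by enlarging a ball one small piece at a time. For $d\geq2$ their depth has order $\delta^{-(d+1)}$, which gives neither \eqref{E:depth} nor \eqref{E:smooth}. Theorem \ref{T:min} uses their update rule \eqref{E:clamp}, but replaces their geometric construction by an exponential change of coordinates. This lowers the order to $\delta^{-d}$, a bound that we have not seen before at width $d+1$ in the uniform norm. Using the spare neuron to transform one coordinate at a time is familiar from Park-Yun-Lee-Shin \cite{PYLS}. Hernandez-Zuazua \cite{HeZu} reach the same order at width $d+1$ for approximation in $L^p$, $p<\infty$.
\medskip

\item We do not claim that our rates are optimal. At width $2d+10$, Yarotsky \cite{Yar} obtains error of order $\w_f(O(k^{-2/d}))$ by a more elaborate construction based on bit extraction.
\end{enumerate}

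\section{Proof of Theorem \ref{T:max}}
Repeating entries if necessary, write $g=\max_{j\leq k}g_j$ and $h=\max_{j\leq k}h_j$ with $g_j,h_j$ affine. Put
\[
s_j:=\max\{g_1,\ldots,g_j\}-g_j,\qquad t_j:=\max\{h_1,\ldots,h_j\}-h_j.
\]
Then $s_1=t_1=0$, and
\begin{equation}\label{E:rec}
s_{j+1}=\Relu(s_j+g_j-g_{j+1}),\qquad t_{j+1}=\Relu(t_j+h_j-h_{j+1}).
\end{equation}
Since $\Relu(x)=x$ on $Q$, one layer takes $(x,s_j,t_j)$ to $(x,s_{j+1},t_{j+1})$. Hence $k-1$ layers take $x$ to $(x,s_k,t_k)$, and the last layer outputs
\[
\Relu(s_k+g_k-t_k-h_k)=\Relu(g-h).
\]
To compute $\Relu(g)$, take all $h_j=0$ and omit the coordinate $t_j$. \qed

\section{Proof of Theorem \ref{T:main}}
Given $k\geq1$, set $m:=\lfloor k^{1/d}\rfloor$ and $r:=k^{-1/d}$. Since $2m\geq m+1>k^{1/d}$,
\begin{equation}\label{E:m}
m^d\leq k,\qquad\frac1{2m}<r.
\end{equation}
We start with the convex case.

\begin{lemma}\label{L:conv}
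If $f:Q\to\R$ is convex and $L$-Lipschitz, then some maximum $g$ of at most $k$ affine functions satisfies $0\leq f-g\leq8Ldr^2$ on $Q$.
\end{lemma}
\begin{proof}
We may assume $L>0$. At each interior point $x$ choose a supporting affine function
\[
\ell_x(y)=f(x)+\inprod{v_x}{y-x}\leq f(y),\qquad y\in Q.
\]
Moving $y$ slightly from $x$ in the direction $v_x$ shows that $|v_x|\leq L$. So
\[
\Phi(x):=v_x+2Lx\in[-L,3L]^d.
\]
Cut this cube into $m^d$ cubes of side $4L/m$. For each one that meets the image of $\Phi$, select one point $p$ that $\Phi$ maps into it. Let $g\leq f$ be the maximum of the selected $\ell_p$.

Given an interior point $x$, take the point $p$ selected for a cube containing $\Phi(x)$. Using first $\ell_x(p)\leq f(p)$ and then $4\inprod ab\leq|a+b|^2$, we get
\[
f(x)-\ell_p(x)\leq\inprod{v_x-v_p}{x-p}\leq\frac{|\Phi(x)-\Phi(p)|^2}{8L}\leq\frac{2Ld}{m^2}\leq8Ldr^2.
\]
This bounds $f-g$ in the interior, and by continuity on all of $Q$.
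\end{proof}

If $f\geq0$, then $g\leq\Relu(g)\leq f$, so Theorem \ref{T:max} gives \eqref{E:conv}. If $f$ is convex but not Lipschitz, let $c$ be the center of $Q$ and put $f_t(x):=f((1-t)x+tc)$ for $0<t<1$. This function is nonnegative, convex and Lipschitz, so the nets just constructed converge to it. Also $\norm{f-f_t}_{C^0}\leq\w_f(t\sqrt d)$. The distance $e_k$ from $f$ to the nets of width $d+1$ and depth $k$ therefore satisfies $\limsup_ke_k\leq\w_f(t\sqrt d)$. Letting $t\to0$ finishes part 2.

Parts 1 and 3 both follow from the next lemma.

\begin{lemma}\label{L:trap}
Let $f:Q\to[0,1]$ be any function. Let $Z$ be the set of centers of the $m^d$ cubes of side $1/m$ that tile $Q$. Using \eqref{E:m}, choose $\lambda>0$ with $(2m)^{-2}+\lambda^{-1}\leq r^2$, and define $F$ by \eqref{E:F}. Then for each $x\in Q$ there are $p,q\in Z$ with
\[
f(p)\leq F(x)\leq f(q),\qquad|x-p|_\infty\leq r,\qquad|x-q|_\infty\leq r.
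\]
\end{lemma}
\begin{proof}
Let $q$ attain the first maximum in \eqref{E:F} and $p$ the second. Then
\[
F(x)=f(q)-\lambda\sum_{i=1}^d\big[(x_i-q_i)^2-(x_i-p_i)^2\big].
\]
The point $p$ is nearest to $x$ in the product set $Z$, so it is nearest in each coordinate. Thus $|x_i-p_i|\leq1/(2m)<r$ and every bracket is nonnegative, which gives $F(x)\leq f(q)$. Taking $z=p$ in the first maximum gives $F(x)\geq f(p)$. Finally, since $f(q)-F(x)\leq f(q)-f(p)\leq1$, every bracket is at most $\lambda^{-1}$. Hence $(x_i-q_i)^2\leq(2m)^{-2}+\lambda^{-1}\leq r^2$.
\end{proof}

Adding $\lambda|x|^2$ inside both maxima in \eqref{E:F} makes every entry affine in $x$. Each maximum has $m^d\leq k$ entries, and $F\geq0$ by Lemma \ref{L:trap}. So Theorem \ref{T:max} gives a net $\mathcal N_k$ of width $d+2$ and depth $k$ that computes $F$. By the lemma again,
\[
|F(x)-f(x)|\leq\sup\{|f(y)-f(x)|:y\in Q,\ |x-y|_\infty\leq r\}.
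\]
The right side is at most $\w_f(\sqrt d\,r)$, which is \eqref{E:cont}. If $f$ is $C^1$, it is at most $r\sum_i\norm{\partial_if}_{C^0}$, which is \eqref{E:smooth}.

For \eqref{E:depth}, take $k=\lceil(\sqrt d/\delta)^d\rceil$. By \eqref{E:cont} the error is at most $\w_f(\delta)\leq\ep$. Since $\delta\leq\sqrt d$ and $(d!)^2=\prod_{j=1}^dj(d+1-j)\geq d^d$, we have
\[
k\leq\frac{2\,d^{d/2}}{\delta^d}\leq\frac{2\cdot d!}{\delta^d}.
\]
This completes the proof of Theorem \ref{T:main}. \qed

\section{Proof of Theorem \ref{T:min}}
Fix $R>\max\{1,d/\eta\}$. Let $\phi:[0,1]\to\R_+$ be the piecewise affine interpolant of the values $\phi(j/m)=R^{2j}$, $j=0,\ldots,m$. It is positive, increasing and convex, and so is a maximum of $m$ affine functions. For $z$ in the grid $G:=\{1/m,2/m,\ldots,1\}^d$ put
\[
b_z(x):=\frac1R\sum_{i=1}^d\frac{\phi(x_i)}{\phi(z_i)}>0.
\]
By the choice of $\phi$ and $R$,
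\begin{equation}\label{E:b}
\begin{aligned}
b_z(x)&\leq\eta&&\text{if }x_i\leq z_i\text{ for all }i,\\
b_z(x)&\geq1&&\text{if }x_i\geq z_i+1/m\text{ for some }i.
\end{aligned}
\end{equation}
List $G$ so that $\sum_iz_i$ is nonincreasing. Starting from $y=0$, perform for each $z$ in turn the update
\begin{equation}\label{E:clamp}
y\ \longmapsto\ \min\big\{f(z)+b_z(x),\ \max\{f(z)-b_z(x),\,y\}\big\}.
\end{equation}
An update either leaves $y$ fixed or moves it toward $f(z)$ without passing $f(z)$. So $y$ stays in $[0,1]$, and the update does nothing when $b_z(x)\geq1$.

We first bound the error. Fix $x\in Q$, and choose $p\in G$ with $p_i-1/m\leq x_i\leq p_i$ for all $i$. By \eqref{E:b}, just after the update at $p$ we have $|y-f(p)|\leq\eta$. Again by \eqref{E:b}, a later update at $z$ can change $y$ only if $z_i>x_i-1/m\geq p_i-2/m$ for all $i$. As $z$ and $p$ are grid points, this forces $z_i\geq p_i-1/m$. Hence $x$, $p$ and every such $z$ lie in the simplex
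\[
\Big\{a\in\R^d:\ a_i\geq p_i-1/m\text{ for all }i,\quad\sum_ia_i\leq\sum_ip_i\Big\},
\]
whose diameter is at most $2d/m$. The closed interval of radius $\w_f(2d/m)+\eta$ about $f(x)$ thus contains $y$ just after the update at $p$, and it contains every value $f(z)$ toward which $y$ later moves. So it contains the final value of $y$.

We now compute $y$ at width $d+1$. Running the recursion \eqref{E:rec} in the spare neuron, $m$ layers replace one coordinate $x_i$ by $\phi(x_i)$ and pass the other coordinates on unchanged. After $dm$ layers the net holds $u=(\phi(x_1),\ldots,\phi(x_d))$, and each $\ell=f(z)\pm b_z$ is an affine function of $u$. We have
\[
\max\{\ell,y\}=\ell+\Relu(y-\ell),\qquad\min\{\ell,y\}=\ell-\Relu(\ell-y).
\]
So if $y$ is an affine function of the current neurons, then either expression is an affine function of $u$ and one neuron of the next layer. Each of the $m^d$ updates therefore takes two layers, and one more layer outputs $\Relu(y)=y$. The total depth is $dm+2m^d+1$. \qed

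\end{document}
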